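\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\GE}{\overline{\overline{\mathsf{G}}}}
\newcommand{\ER}{\mathsf{L}}
\newcommand{\KL}[2]{D\left(#1\,\middle\|\,#2\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vt}{{\bm\theta}}
\newcommand{\vn}{{\bm\nu}}
\newcommand{\vZ}{{\bm Z}}
\newcommand{\vT}{{\bm\Theta}}
\newcommand{\Rtr}{R_{\mathrm{tr}}}
\newcommand{\Rpop}{R_{\mathrm{pop}}}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{The Method of Gaps on Matchings:\\ Exact Expressions for the Generalization Error\\ of Every Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the generalization error of an arbitrary supervised learning algorithm with finite risks is written as $\lambda(I+L-D)$, where $\lambda$ is any temperature, $I$ is a mutual information, $L$ is a lautum information, and $D$ is a relative entropy. The three terms are finite and nonnegative. They require neither a reference measure nor absolute continuity, so deterministic algorithms are covered. They arise from a variant of the method of gaps of Perlaza and Zou in which the varying parameter is the matching between several datasets and the models trained on them. The remainder $D$ has two properties:
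$(i)$~it vanishes if and only if the algorithm is a Gibbs algorithm at temperature $\lambda$; and
$(ii)$~as the number of datasets grows, it converges to the relative entropy from the algorithm to the nearest such Gibbs algorithm.
Expressions without remainder follow. A positive generalization error equals $\lambda(I+L)$ for a Gibbs measure at a unique temperature, unless the algorithm minimizes a regularized empirical risk. In that case, it equals the integral of a mutual information over all temperatures.
\end{abstract}

\section{Introduction}

The \emph{generalization error} measures how much the population risk of a trained model exceeds, on average, its risk on the training dataset. Most information-theoretic results on this quantity are upper bounds, for instance in terms of mutual information \cite{XR} or conditional mutual information \cite{SZ}. An exact expression was found for the Gibbs algorithm by Aminian \emph{et al.} \cite{Aminian}: its generalization error is the temperature times the sum of the mutual and lautum information between datasets and models. This was extended to $\sigma$-finite reference measures in \cite{ERMRER}, and expressions for other algorithms appeared in \cite{WCDG}.

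Perlaza and Zou \cite{PZ} unified these results through the \emph{method of gaps}. Their expression in terms of mutual and lautum information \cite[Section~V-B]{PZ} reads
\begin{equation}\label{EqPZ}
\GE(P)=\lambda\big(I(P)+L(P)\big)+\lambda\int\log\frac{\dd P^{(Q,\lambda)}}{\dd P}\,\dd(P-\Pi).
\end{equation}
Here $P$ is the joint law of the dataset and the model, $\Pi$ is the product of its marginals, and $P^{(Q,\lambda)}$ is a Gibbs algorithm with reference measure $Q$ and temperature $\lambda$. This identity has three limitations. First, every trained instance of the algorithm must be mutually absolutely continuous with $Q$, which excludes all nonconstant deterministic algorithms. Second, the last term has no fixed sign, and it is bounded in \cite{PZ} only through the extreme values of the log-likelihood ratio. Third, no choice of $Q$ and $\lambda$ is singled out. Later work treats $f$-divergences \cite{Daunas}, general expectations \cite{PB}, and data-driven gaps for dependent data \cite{Corr}. These extensions also rely on a reference measure and on absolute continuity.

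The present work removes the three limitations. The only standing assumption is that the training and population risks are finite.

\subsection{Matchings and the Method of Gaps}

A gap is the change in an expected empirical risk caused by a change of measure. In \cite{PZ}, the measure is on the models or on the data points. Here, the algorithm is run on $m\geqslant2$ independent datasets, the $m$ models are shuffled, and the measure is on the $m!$ ways of matching the models to the datasets. On this finite set, absolute continuity is no obstacle, and the reference measure of a Gibbs algorithm cancels. The results are as follows.
\begin{itemize}
\item Theorem~\ref{ThMain}, the main result, gives an exact expression for every algorithm and every $m$. Its remainder is a single relative entropy, which vanishes exactly for Gibbs algorithms. The limit of each term as $m\to\infty$ is identified.
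\item Theorem~\ref{ThTwo} shows that, for bounded losses, the remainder with only two datasets is equivalent to the squared Hellinger distance to the set of Gibbs algorithms.
\item Theorem~\ref{ThOwn} identifies a temperature at which the last term of \eqref{EqPZ} itself is nonpositive, and zero only for Gibbs algorithms.
\item Theorems~\ref{ThTemp} and~\ref{ThERM} give expressions without remainder.
\end{itemize}

Several ingredients come from earlier work. Hiding the training data among other data to keep information measures finite is the idea of \cite{SZ}, and the recovery of a hidden matching goes back to \cite{DFG}. The Gibbs measure on matchings, and its role as a posterior, are studied in \cite{HLP}. The limit of its partition function is known for continuous costs \cite{Mukherjee} and for bounded measurable costs \cite{BIP}. Appendix~\ref{AppLimit} uses classical permanent inequalities to treat costs that are only integrable, with arbitrary dependence between each dataset and its model. The limiting objects belong to the theory of information projections \cite{Csiszar} and entropic optimal transport \cite{Nutz,NW}. In particular, for $m=\infty$, the Pythagorean identity in Theorem~\ref{ThTemp} is that of \cite{Csiszar}, for the projection that defines the LM rate in mismatched decoding \cite{GLT}. The differentiation in the temperature used in Theorem~\ref{ThERM} is familiar from \cite{CT}.

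\subsection{Notation}

Logarithms are natural. The relative entropy $\KL{P_1}{P_2}$ of two probability measures is $+\infty$ unless $P_1\ll P_2$. Their Hellinger affinity is $A(P_1,P_2)=\int\sqrt{\dd P_1\,\dd P_2}$. If $P$ is a joint law and $\Pi$ is the product of its marginals, then $I(P)=\KL{P}{\Pi}$ is its mutual information and $L(P)=\KL{\Pi}{P}$ is its lautum information. Standard properties of these quantities can be found in \cite{PW}. Throughout, $\lambda>0$ is a temperature and $\beta=1/\lambda$.

\section{Statistical Supervised Machine Learning}

Models belong to a Borel set $\mathcal M\subseteq\mathbb R^d$, and data points belong to a standard Borel space $\mathcal X\times\mathcal Y$. The loss is a measurable function $\ell:\mathcal X\times\mathcal Y\times\mathcal M\to[0,\infty)$. The empirical risk of a model $\vt$ on a dataset $\vz=((x_i,y_i))_{i=1}^n$ is
\begin{equation}
\ER(\vz,\vt)=\frac1n\sum_{i=1}^n\ell(x_i,y_i,\vt).
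\end{equation}
Datasets follow a fixed law $P_\vZ$, which need not be a product measure.

\begin{definition}[Algorithm]
An algorithm is a Markov kernel $\vz\mapsto P_\vz$ from datasets to models. It is identified with the joint law $P(\dd\vz,\dd\vt)=P_\vZ(\dd\vz)P_\vz(\dd\vt)$. A \emph{run} is a pair $(\vZ,\vT)$ with law $P$. The law $P_\vT$ of $\vT$ is the \emph{barycenter} of $P$, and $\Pi$ denotes the product $P_\vZ P_\vT$.
\end{definition}

Two families of algorithms play a special role.

\begin{definition}[Gibbs Algorithm]
Let $Q$ be a $\sigma$-finite measure on $\mathcal M$ such that $0<\int e^{-\beta\ER(\vz,\vt)}\dd Q(\vt)<\infty$ for $P_\vZ$-almost every $\vz$. The Gibbs algorithm $P^{(Q,\lambda)}$ is given by $P^{(Q,\lambda)}_\vz(\dd\vt)\propto e^{-\beta\ER(\vz,\vt)}Q(\dd\vt)$. Infima over $Q$ range over all such measures.
\end{definition}

\begin{definition}[Regularized Minimizer]
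The algorithm $P$ is a regularized minimizer if there is a measurable $r:\mathcal M\to\mathbb R$ such that two independent runs almost surely satisfy
\begin{equation}\label{EqERM}
\ER(\vZ_1,\vT_1)+r(\vT_1)\leqslant\ER(\vZ_1,\vT_2)+r(\vT_2).
\end{equation}
\end{definition}

Any algorithm whose output minimizes $\ER(\vz,\cdot)+r$ over a fixed set of models satisfies \eqref{EqERM}.

\section{Generalization Error}

\begin{definition}[Generalization Error]
The training risk and the population risk of $P$ are $\Rtr=\int\ER\,\dd P$ and $\Rpop=\int\ER\,\dd\Pi$. Its generalization error is $\GE(P)=\Rpop-\Rtr$.
\end{definition}

From now on, $P$ is a fixed algorithm with $\Rtr<\infty$ and $\Rpop<\infty$. The algorithms that share its barycenter are the couplings of $P_\vZ$ and $P_\vT$, and they all have population risk $\Rpop$. The following known result selects one of them at each temperature. It requires only that the cost $\ER$ be nonnegative, measurable, and $\Pi$-integrable.

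\begin{lemma}[{\cite[Theorem~4.2]{Nutz}; see also \cite[Sections~1 and~2]{NW}}]\label{LemBridge}
The functional $\pi\mapsto\beta\int\ER\,\dd\pi+I(\pi)$ has a unique minimizer $B^\lambda$ among the couplings of $P_\vZ$ and $P_\vT$. Its density is
\begin{equation}\label{EqBridge}
g(\vz,\vt)=\frac{\dd B^\lambda}{\dd\Pi}(\vz,\vt)=\exp\big(a(\vz)+b(\vt)-\beta\ER(\vz,\vt)\big),
\end{equation}
where the real functions $a$ and $b$ are integrable under $P_\vZ$ and $P_\vT$, respectively. No other coupling has a density of this form with measurable $a$ and $b$.
\end{lemma}

Thus $B^\lambda$ is the only Gibbs algorithm with temperature $\lambda$ and barycenter $P_\vT$. Its reference measure is $e^b\,\dd P_\vT$. Comparison with $\pi=\Pi$ shows that its training risk and mutual information are finite.

\begin{lemma}\label{LemCoupling}
Every coupling $\pi$ of $P_\vZ$ and $P_\vT$ with finite training risk satisfies, in $[0,\infty]$,
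\begin{equation}\label{EqCoupling}
\KL{\pi}{B^\lambda}=I(\pi)+L(B^\lambda)-\beta\,\GE(\pi).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $\log g$ is integrable under both $\pi$ and $\Pi$, and $\int\log g\,\dd\Pi=-L(B^\lambda)$. Since $\pi$ and $\Pi$ have the same marginals, $\int\log g\,\dd(\pi-\Pi)=\beta\,\GE(\pi)$. Finally, $g>0$ gives $\KL{\pi}{B^\lambda}=\KL{\pi}{\Pi}-\int\log g\,\dd\pi$.
\end{IEEEproof}

The choice $\pi=B^\lambda$ recovers the formula of \cite{Aminian,ERMRER}:
\begin{equation}\label{EqGibbs}
\GE(B^\lambda)=\lambda\big(I(B^\lambda)+L(B^\lambda)\big).
\end{equation}

\section{The Method of Matching-Driven Gaps}

Fix an integer $m\geqslant2$ and independent runs $(\vZ_i,\vT_i)$, $1\leqslant i\leqslant m$. Let $U$ be the uniform law on the permutations of $\{1,\dots,m\}$, and let $\Sigma\sim U$ be independent of the runs. Shuffle the models by setting $\vT'_{\Sigma(i)}=\vT_i$, and let
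\begin{equation}
W=(\vZ_1,\dots,\vZ_m,\vT'_1,\dots,\vT'_m).
\end{equation}
Given $W=w=(\vz_1,\dots,\vz_m,\vt_1,\dots,\vt_m)$, the conditional law of $\Sigma$ is denoted by $p_w$, and the cost of a matching $\sigma$ is $C_w(\sigma)=\sum_i\ER(\vz_i,\vt_{\sigma(i)})$. The \emph{matching-driven gap} between two laws $q_1$ and $q_2$ on permutations is
\begin{equation}
\mathsf G(w,q_1,q_2)=\sum_\sigma C_w(\sigma)\big(q_1(\sigma)-q_2(\sigma)\big).
\end{equation}

\subsection{Step One}

The generalization error is first written as an expected gap.

\begin{lemma}\label{LemStepOne}
For every $m\geqslant2$, $\E\,\mathsf G(W,U,p_W)=(m-1)\,\GE(P)$.
\end{lemma}
\begin{IEEEproof}
The mean of $C_W$ under $U$ is $\bar C_W=\frac1m\sum_{i,j}\ER(\vZ_i,\vT_j)$, whose expectation is $\Rtr+(m-1)\Rpop$. The mean of $C_W$ under $p_W$ has expectation $\E\,C_W(\Sigma)=m\Rtr$. The claim follows by subtraction.
\end{IEEEproof}

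\subsection{Step Two}

The gap is now expressed through the \emph{Gibbs matching} $q^\lambda_w(\sigma)\propto\exp(-\beta C_w(\sigma))$. Define
\begin{align}
I_m&=\frac{\E\,\KL{p_W}{U}}{m-1}, &
D_m(\lambda)&=\frac{\E\,\KL{p_W}{q^\lambda_W}}{m-1},\\
\tilde I_m(\lambda)&=\frac{\E\,\KL{q^\lambda_W}{U}}{m-1}, &
\tilde L_m(\lambda)&=\frac{\E\,\KL{U}{q^\lambda_W}}{m-1}.
\end{align}
Up to the factor $m-1$, $I_m$ is the mutual information between $W$ and the true matching. By symmetry, a permutation drawn from $q^\lambda_W$ has marginal law $U$. Hence, up to the same factor, $\tilde I_m$ and $\tilde L_m$ are the mutual and lautum information between $W$ and the Gibbs matching. The notation is extended to $m=\infty$ by
\begin{equation}
I_\infty=I(P),\qquad \tilde I_\infty(\lambda)=I(B^\lambda),\qquad \tilde L_\infty(\lambda)=L(B^\lambda),\qquad D_\infty(\lambda)=\inf_Q\KL{P}{P^{(Q,\lambda)}}.
\end{equation}

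\begin{theorem}\label{ThMain}
Let $P$ be any algorithm with finite training and population risks. For all $\lambda>0$ and all integers $m\geqslant2$,
\begin{equation}\label{EqMain}
\GE(P)=\lambda\big(I_m+\tilde L_m(\lambda)-D_m(\lambda)\big),
\end{equation}
where the three terms are finite and nonnegative. Moreover:
\begin{itemize}
\item[$(a)$] $D_m(\lambda)\leqslant\frac{m}{m-1}D_\infty(\lambda)$.
\item[$(b)$] $D_m(\lambda)=0$ if and only if $P=P^{(Q,\lambda)}$ for some $Q$.
\item[$(c)$] As $m\to\infty$, the terms $I_m$, $\tilde L_m(\lambda)$, and $D_m(\lambda)$ converge in $[0,\infty]$ to $I(P)$, $L(B^\lambda)$, and $D_\infty(\lambda)$, respectively. Furthermore, $D_\infty(\lambda)=\KL{P}{B^\lambda}$.
\end{itemize}
In particular, if $I(P)<\infty$, then
\begin{equation}\label{EqMainLimit}
\GE(P)=\lambda\Big(I(P)+L(B^\lambda)-\min_Q\KL{P}{P^{(Q,\lambda)}}\Big).
\end{equation}
\end{theorem}
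\begin{IEEEproof}
The function $\log(q^\lambda_w/U)+\beta C_w$ does not depend on $\sigma$. Hence, every law $q$ on permutations satisfies
\begin{equation}\label{EqGap}
\beta\,\mathsf G(w,U,q)=\sum_\sigma\big(q(\sigma)-U(\sigma)\big)\log\frac{q^\lambda_w(\sigma)}{U(\sigma)}
=\KL{q}{U}+\KL{U}{q^\lambda_w}-\KL{q}{q^\lambda_w}.
\end{equation}
This is the gap formula of \cite[Section~VII-D]{PZ} on a finite set. Take $q=p_W$. All terms are integrable, because $\KL{q}{U}\leqslant\log m!$ and $|\log(q^\lambda_W/U)|\leqslant\beta\sum_{i,j}\ER(\vZ_i,\vT_j)$. Lemma~\ref{LemStepOne} then gives \eqref{EqMain}.

To prove $(a)$, repeat the experiment with $P^{(Q,\lambda)}$ in place of $P$. Given $\Sigma=\sigma$, the density of $W$ with respect to $P_\vZ^{m}Q^m$ is then $e^{-\beta C_w(\sigma)}$ times a function of the datasets alone. The posterior of $\Sigma$ is therefore $q^\lambda_w$, whatever $Q$ is. The relative entropy between the laws of $(\Sigma,W)$ in the two experiments is $m\KL{P}{P^{(Q,\lambda)}}$. By the chain rule, it is at least $\E\,\KL{p_W}{q^\lambda_W}$. This proves $(a)$ and the ``if'' part of $(b)$.

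Conversely, suppose that $D_m(\lambda)=0$. Let $\mu_\sigma$ be the law of $W$ given $\Sigma=\sigma$. Its density with respect to the law of $W$ is $m!\,p_w(\sigma)$. Let $\tau$ be the transposition of $1$ and $2$, and let $\Delta(w)=C_w(\tau)-C_w(\mathrm{id})$. Since $p_W=q^\lambda_W$ almost surely, $\mu_{\mathrm{id}}=e^{\beta\Delta}\mu_\tau$. For a dataset $\vu$, define the $\sigma$-finite measure
\begin{equation}\label{EqQu}
Q_\vu(\dd\vt)=e^{\beta\ER(\vu,\vt)}P_\vu(\dd\vt).
\end{equation}
Integrate out the last $m-2$ datasets and models, and fix the first two datasets $(\vz,\vu)$. On the first two models $(\vt,\vn)$, the measures $\mu_{\mathrm{id}}$ and $e^{\beta\Delta}\mu_\tau$ become, respectively,
\begin{equation}\label{EqFactor}
P_\vz(\dd\vt)\,P_\vu(\dd\vn)\qquad\text{and}\qquad
\big[e^{-\beta\ER(\vz,\vt)}Q_\vu(\dd\vt)\big]\big[e^{-\beta\ER(\vu,\vn)}Q_\vz(\dd\vn)\big].
\end{equation}
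These agree for almost every $(\vz,\vu)$. For such a pair, both measures in brackets have finite positive mass, and $P_\vz=P^{(Q_\vu,\lambda)}_\vz$. By Fubini's theorem, there is a $\vu$ for which this holds for almost every $\vz$. This proves $(b)$.

The limits $I_m\to I(P)$ and $\tilde L_m(\lambda)\to L(B^\lambda)$ are proved in Appendix~\ref{AppLimit}. Together with \eqref{EqMain} and \eqref{EqCoupling}, they give $D_m(\lambda)\to\KL{P}{B^\lambda}$. By $(a)$, this limit is at most $D_\infty(\lambda)$. It is also at least $D_\infty(\lambda)$, because $B^\lambda$ is a Gibbs algorithm. This proves $(c)$ and \eqref{EqMainLimit}.
\end{IEEEproof}

To see how \eqref{EqMain} extends \eqref{EqPZ}, suppose that $I(P)+L(P)<\infty$, and let $\rho=\dd P/\dd\Pi$. Then $p_w(\sigma)\propto\prod_i\rho(\vz_i,\vt_{\sigma(i)})$. The two steps above, with $-\log\rho$ in place of $\beta\ER$, give
\begin{equation}
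I_m+L_m=I(P)+L(P),\qquad\text{where}\quad L_m=\frac{\E\,\KL{U}{p_W}}{m-1}.
\end{equation}
The last term of \eqref{EqPZ} therefore equals $\lambda(\tilde L_m(\lambda)-L_m-D_m(\lambda))$. The quantity $L_m$ is the only one that can be infinite for a general algorithm, and it cancels.

The data-driven variant needs no separate proof. Let $Z$ be the training point at a uniformly random position. The law of $(Z,\vT)$ is an algorithm with $n=1$ that has the same two risks as $P$. Theorem~\ref{ThMain} applied to it gives an expression in terms of the averaged measures of \cite{Corr}, without the absolute continuity assumed there.

\section{Explicit Expressions Obtained Via the Method of Matching-Driven Gaps}

The first two subsections study the remainder in \eqref{EqMain}. The last two remove it.

\subsection{Connections to Statistical Hypothesis Testing}

For $m=2$, guessing $\Sigma$ is a binary test of which model was trained on which dataset. The Gibbs matching is the logistic predictor with score $\beta\Delta(W)$, and $D_2(\lambda)$ is its excess log-loss over the Bayes predictor. The next theorem is a quantitative form of Theorem~\ref{ThMain}$(b)$. Its constants do not depend on the dimension or on the data distribution.

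\begin{theorem}\label{ThTwo}
Suppose that $\ell$ takes values in $[0,c]$. Let $\kappa=4\cosh^2(\beta c)$ and $h=\inf_Q\big(1-A(P,P^{(Q,\lambda)})\big)$. Then
\begin{equation}
h/\kappa\leqslant D_2(\lambda)\leqslant4\kappa h.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Write $p=p_W(\mathrm{id})$, $q=q^\lambda_W(\mathrm{id})$, and
\begin{equation}
s=\big(\sqrt{p(1-q)}-\sqrt{(1-p)q}\big)^2=1-A(p_W,q^\lambda_W)^2.
\end{equation}
Since $|\Delta|\leqslant2c$, it holds that $q(1-q)\geqslant1/\kappa$. Since $\sqrt{p(1-q)}+\sqrt{(1-p)q}\leqslant1$, it holds that $(p-q)^2\leqslant s$. Relative entropy lies between $-2\log A$ and the $\chi^2$ divergence, so $\E s\leqslant D_2(\lambda)\leqslant\kappa\,\E s$.

The densities of $\mu_{\mathrm{id}}$ and $e^{\beta\Delta}\mu_\tau$ with respect to the law of $W$ are $2p$ and $2(1-p)q/(1-q)$. Exchanging the two models preserves that law and maps $(p,q)$ to $(1-p,1-q)$. Hence,
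\begin{equation}\label{EqHell}
\int\Big(\sqrt{\dd\mu_{\mathrm{id}}}-\sqrt{e^{\beta\Delta}\dd\mu_\tau}\Big)^2=\E\frac{2s}{1-q}=\E\frac{s}{q(1-q)}\leqslant\kappa D_2(\lambda).
\end{equation}
Given $(\vz,\vu)$, the two measures are those in \eqref{EqFactor}. Let $t$ be the mass of the second one, and let $A_1=A(P_\vz,P^{(Q_\vu,\lambda)}_\vz)$ and $A_2=A(P_\vu,P^{(Q_\vz,\lambda)}_\vu)$. The integral over the models in \eqref{EqHell} is
\begin{equation}
1+t-2\sqrt t\,A_1A_2\geqslant1-A_1^2A_2^2\geqslant1-A_1.
\end{equation}
For each $\vu$, the average of $1-A_1$ over $\vz$ is at least $h$. This proves the lower bound.

For the upper bound, fix $Q$, and let $\mu$ and $\mu'$ be the laws of $W$ under $P$ and $P^{(Q,\lambda)}$. The affinity between the two laws of $(\Sigma,W)$ is
\begin{equation}
A(P,P^{(Q,\lambda)})^2=\int\sqrt{1-s}\,\sqrt{\dd\mu\,\dd\mu'}\leqslant\sqrt{1-\E s},
\end{equation}
where the last step is the Cauchy--Schwarz inequality. Since $1-x^4\leqslant4(1-x)$ on $[0,1]$, it follows that $\E s\leqslant4h$.
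\end{IEEEproof}

\subsection{Connections to Information Measures}

In \cite[Section~V-B]{PZ}, $\GE(P)$ is approximated by $\lambda(I(P)+L(P))$. The error bound there is linear in the length $\varepsilon$ of the range of $\log(\dd P^{(Q,\lambda)}/\dd P)$. When $L(P)$ is replaced by $L(B^\lambda)$, which depends on $P$ only through its barycenter, the error becomes one-sided and quadratic in $\varepsilon$. It is also controlled by an average of the log-likelihood ratio.

\begin{corollary}\label{CorApprox}
For every Gibbs algorithm $P^{(Q,\lambda)}$,
\begin{equation}\label{EqApprox}
0\leqslant\lambda\big(I(P)+L(B^\lambda)\big)-\GE(P)\leqslant\lambda\KL{P}{P^{(Q,\lambda)}}.
\end{equation}
If $P$ and $P^{(Q,\lambda)}$ are mutually absolutely continuous and $f=\log(\dd P^{(Q,\lambda)}/\dd P)$ takes values in an interval of length $\varepsilon$, then the right-hand side is at most $\lambda\varepsilon^2/8$.
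\end{corollary}
\begin{IEEEproof}
By \eqref{EqCoupling} and Theorem~\ref{ThMain}$(c)$, the middle term is $\lambda D_\infty(\lambda)$. By Hoeffding's lemma, $\KL{P}{P^{(Q,\lambda)}}=\log\int e^f\dd P-\int f\,\dd P\leqslant\varepsilon^2/8$.
\end{IEEEproof}

The upper bound in \eqref{EqApprox} fails with $L(P)$ in place of $L(B^\lambda)$. Let the dataset be one uniform bit, let the model be one bit, and let the loss indicate whether they differ. Take $Q$ uniform and $P=P^{(Q,\lambda/K)}$ with $K>1$. Then $\KL{P}{P^{(Q,\lambda)}}\leqslant e^{-1/\lambda}$, whereas $\lambda(I(P)+L(P))=K\,\GE(P)$. As $\lambda\to0$, the error of this approximation tends to $(K-1)/2$, while the error in \eqref{EqApprox} tends to zero.

The lautum information of $P$ can nevertheless be kept if the temperature is suitably chosen. Define
\begin{equation}
\psi_\beta(\vz,\vu)=\log\int e^{\beta(\ER(\vu,\vt)-\ER(\vz,\vt))}\dd P_\vu(\vt),\qquad
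\Psi(\beta)=\iint\psi_\beta\,\dd P_\vZ\,\dd P_\vZ.
\end{equation}
By Jensen's inequality, $\psi_\beta$ has an integrable lower bound, so $\Psi$ is well defined.

\begin{theorem}\label{ThOwn}
Suppose that $\GE(P)>0$ and $I(P)+L(P)<\infty$, and that $\Psi$ is finite on $(0,\infty)$, as it is for bounded losses. Then $\Psi$ has a unique positive zero $\beta_\circ=1/\lambda_\circ$. With $Q_\vu$ given by \eqref{EqQu} at this temperature,
\begin{equation}\label{EqOwn}
\GE(P)=\lambda_\circ\Big(I(P)+L(P)-\int\KL{P}{P^{(Q_\vu,\lambda_\circ)}}\dd P_\vZ(\vu)\Big).
\end{equation}
Hence $\GE(P)\leqslant\lambda_\circ(I(P)+L(P))$, with equality if and only if $P$ is a Gibbs algorithm.
\end{theorem}
\begin{IEEEproof}
The density $\rho=\dd P/\dd\Pi$ is positive almost everywhere, and $\log\rho$ is integrable under $P$ and $\Pi$. For every $\beta>0$ and almost every $(\vz,\vu)$,
\begin{equation}
\log\frac{\dd P_\vz}{\dd P^{(Q_\vu,\lambda)}_\vz}(\vt)=\log\frac{\rho(\vz,\vt)}{\rho(\vu,\vt)}+\beta\big(\ER(\vz,\vt)-\ER(\vu,\vt)\big)+\psi_\beta(\vz,\vu).
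\end{equation}
Integration with respect to $P(\dd\vz,\dd\vt)P_\vZ(\dd\vu)$ gives
\begin{equation}\label{EqOwnAll}
\int\KL{P}{P^{(Q_\vu,\lambda)}}\dd P_\vZ(\vu)=I(P)+L(P)-\beta\,\GE(P)+\Psi(\beta).
\end{equation}
The function $\Psi$ is convex with $\Psi(0)=0$, and $\psi_\beta/\beta$ is nondecreasing in $\beta$. By monotone convergence, $\Psi(\beta)/\beta\to-\GE(P)<0$ as $\beta\to0$. As $\beta\to\infty$, $\psi_\beta/\beta$ tends to the $P_\vu$-essential supremum of $\ER(\vu,\cdot)-\ER(\vz,\cdot)$. Since $P_\vz\ll P_\vu$, this supremum is at least the mean of the same function under $P_\vz$. Thus $\lim_{\beta\to\infty}\Psi(\beta)/\beta\geqslant\GE(P)>0$. The positive zero therefore exists and is unique, and \eqref{EqOwnAll} gives \eqref{EqOwn}.

If the integral in \eqref{EqOwn} vanishes, then $P$ is a Gibbs algorithm. Conversely, let $P=P^{(Q,\lambda)}$. At this temperature, almost every $Q_\vu$ is a multiple of $Q$, so the left-hand side of \eqref{EqOwnAll} is zero. Since $P=B^\lambda$, \eqref{EqGibbs} gives $\Psi(1/\lambda)=0$. Hence $\lambda=\lambda_\circ$, and equality holds.
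\end{IEEEproof}

The measure $P^{(Q_\vu,\lambda)}_\vz$ is obtained by training on $\vu$ and then reweighting the models to replace $\vu$ by $\vz$; compare the unlearning of Gibbs algorithms in \cite{BPE}. The remainder in \eqref{EqOwn} is the average relative entropy between actual retraining and this reweighting.

\subsection{Connections to Euclidean Geometry}

This subsection and the next rest on two lemmas. For $2\leqslant m\leqslant\infty$, let $\varphi_m(\beta)=\tilde L_m(1/\beta)$.

\begin{lemma}\label{LemShape}
For $2\leqslant m\leqslant\infty$, the function $\varphi_m$ is convex and differentiable on $(0,\infty)$, and $\varphi_m(\beta)=o(\beta)$ as $\beta\to0$. Its derivative takes no positive value twice, and it satisfies
\begin{equation}\label{EqDerivative}
\varphi_m'(\beta)=\lambda\big(\tilde I_m(\lambda)+\tilde L_m(\lambda)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppShape}.
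\end{IEEEproof}

It follows that $\varphi_m'$ is continuous and nondecreasing, with limit $0$ at the origin and limit $\gamma_m=\lim_{\beta\to\infty}\varphi_m(\beta)/\beta$ at infinity. For finite $m$, let
\begin{equation}
\delta_m=\E\big[C_W(\Sigma)-\min_\sigma C_W(\sigma)\big]\geqslant0
\end{equation}
be the excess cost of the true matching. The statements for $m=\infty$ use the following condition:
\begin{equation}\label{EqCond}
I(P)<\infty,\quad\text{or $\ell$ is bounded and continuous in $\vt$.}
\end{equation}

\begin{lemma}\label{LemSlope}
If $P$ is a regularized minimizer, then $\delta_m=0$ for all $m$. Otherwise, $\delta_m>0$ for all sufficiently large $m$. In either case, every finite $m\geqslant2$ satisfies $\gamma_m=\GE(P)+\delta_m/(m-1)$ and, under \eqref{EqCond}, $\gamma_\infty\geqslant\GE(P)+\delta_m/m$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppSlope}.
\end{IEEEproof}

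The next theorem singles out the temperature. At that temperature, the remainder is absorbed by a Pythagorean identity.

\begin{theorem}\label{ThTemp}
Suppose that $\GE(P)>0$ and that $P$ is not a regularized minimizer. Let $m$ be a sufficiently large integer, or let $m=\infty$ and assume \eqref{EqCond}. Then there is a unique $\lambda_m>0$ such that
\begin{equation}\label{EqTemp}
\GE(P)=\lambda_m\big(\tilde I_m(\lambda_m)+\tilde L_m(\lambda_m)\big).
\end{equation}
It satisfies
\begin{equation}\label{EqPyth}
I_m=\tilde I_m(\lambda_m)+D_m(\lambda_m),
\end{equation}
and it is the unique minimizer of $D_m$ whenever $I_m<\infty$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{LemSlope}, $0<\GE(P)<\gamma_m$. By Lemma~\ref{LemShape}, the equation $\varphi_m'(\beta)=\GE(P)$ has exactly one solution, and this equation is \eqref{EqTemp}. Theorem~\ref{ThMain} and Lemma~\ref{LemCoupling} give
\begin{equation}\label{EqDm}
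D_m(\lambda)=I_m+\varphi_m(\beta)-\beta\,\GE(P),\qquad2\leqslant m\leqslant\infty.
\end{equation}
Substituting \eqref{EqTemp} yields \eqref{EqPyth}. If $I_m<\infty$, the right-hand side of \eqref{EqDm} is a convex function of $\beta$ whose derivative vanishes only at $1/\lambda_m$.
\end{IEEEproof}

For $m=\infty$, Theorem~\ref{ThTemp} and \eqref{EqGibbs} show that exactly one Gibbs algorithm, namely $B^{\lambda_\infty}$, has the same barycenter, training risk, and population risk as $P$. This includes deterministic algorithms with bounded continuous losses. When $I(P)<\infty$, that algorithm is nearest to $P$ in relative entropy among all $P^{(Q,\lambda)}$. The square roots of the three terms in \eqref{EqPyth} are then the sides of a right triangle. One leg, $\sqrt{I(B^{\lambda_\infty})}$, accounts for the whole generalization error through \eqref{EqTemp}. The other measures the departure of $P$ from the Gibbs algorithms.

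\subsection{Generalization Error of Regularized Minimizers}

The algorithms excluded from Theorem~\ref{ThTemp} by \eqref{EqERM} correspond to zero temperature.

\begin{theorem}\label{ThERM}
Let $P$ be a regularized minimizer. Let $m\geqslant2$ be any integer, or let $m=\infty$ and assume \eqref{EqCond}. Then
\begin{equation}\label{EqIntegral}
\GE(P)=\lim_{\lambda\to0}\lambda\big(\tilde I_m(\lambda)+\tilde L_m(\lambda)\big)=\int_0^\infty\tilde I_m(\lambda)\,\dd\lambda.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For finite $m$, Lemma~\ref{LemSlope} gives $\gamma_m=\GE(P)$, and thus $\varphi_m(\beta)\leqslant\beta\,\GE(P)$. By Theorem~\ref{ThMain}$(c)$, this inequality passes to $m=\infty$. Under \eqref{EqCond}, Lemma~\ref{LemSlope} then gives $\gamma_\infty=\GE(P)$ as well. The first equality now follows from \eqref{EqDerivative}.

By \eqref{EqDerivative}, the function $\lambda\mapsto\lambda\varphi_m(1/\lambda)$ has the continuous derivative $\varphi_m(\beta)-\beta\varphi_m'(\beta)=-\tilde I_m(\lambda)$. It tends to $\gamma_m$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. This proves the second equality.
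\end{IEEEproof}

Condition \eqref{EqCond} cannot simply be dropped for $m=\infty$. Let the dataset be one uniform point $z\in[0,1]$, let the algorithm return $\theta=z$, and let the loss be $1$ if $\theta\neq z$ and $0$ otherwise. Then $\GE(P)=1$, while $B^\lambda=\Pi$ for every $\lambda$. Thus the Gibbs algorithms $B^\lambda$ do not detect pure memorization. Gibbs matchings do, since \eqref{EqIntegral} holds for every finite $m$.

\section{Conclusions and Final Remarks}

Applying the method of gaps to matchings yields an exact expression for the generalization error of every algorithm with finite risks. Compared with \eqref{EqPZ}, it needs no absolute continuity and no reference measure. Its remainder has a fixed sign, characterizes the Gibbs algorithms, and converges to the relative entropy to the nearest of them. Theorems~\ref{ThTemp} and~\ref{ThERM} remove the remainder whenever the generalization error is positive. For finite $m$, their proofs use only the integrability of $\ER$, so a negative generalization error is covered by replacing $\ER$ with $-\ER$.

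Like those of \cite{PZ}, these expressions describe the structure of the generalization error and do not make it easier to compute. No rate is claimed in Theorem~\ref{ThMain}$(c)$. Indeed, since $I_m\leqslant\log m$, the term $I_m$ can be close to $I(P)$ only when $m$ is at least of order $e^{I(P)}$.

\appendices

\section{Proof of the Limits in Theorem~\ref{ThMain}}\label{AppLimit}

\subsection{The Mutual Information}

Let $\vt\mapsto[\vt]$ be either the identity or a measurable map with $k$ values. Let $T=([\vT'_1],\dots,[\vT'_m])$ and $\vZ^m=(\vZ_1,\dots,\vZ_m)$. The permutation $\Sigma$ is independent of $T$, and it is also independent of $\vZ^m$. Expanding $I(\Sigma,\vZ^m;T)$ by the chain rule in both orders gives
\begin{equation}\label{EqChain}
I(\Sigma;\vZ^m,T)+I(\vZ^m;T)=I(\vZ^m;T\mid\Sigma)=m\,I(\vZ_1;[\vT_1]).
\end{equation}
For the identity map, the first term is $(m-1)I_m$, so $\limsup_m I_m\leqslant I(P)$.

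For a map with $k$ values, the first term is at most $(m-1)I_m$, by data processing. Given its empirical distribution, $T$ is a uniformly random arrangement, independent of $\vZ^m$. Hence $I(\vZ^m;T)\leqslant k\log(m+1)$, and \eqref{EqChain} gives $\liminf_m I_m\geqslant I(\vZ_1;[\vT_1])$. The supremum of the right-hand side over all maps with finitely many values is $I(P)$. Thus $I_m\to I(P)$.

\subsection{The Lautum Information}

Let $M_{ij}=\exp(-\beta\ER(\vZ_i,\vT_j))$ and $F_m=\frac1m\E\log(\per M/m!)$, where $\per$ denotes the permanent. With $a$, $b$, and $g$ as in \eqref{EqBridge}, let $V=\int a\,\dd P_\vZ+\int b\,\dd P_\vT$. Then
\begin{equation}
(m-1)\tilde L_m(\lambda)=\beta\big(\Rtr+(m-1)\Rpop\big)+mF_m,\qquad L(B^\lambda)=\beta\Rpop-V.
\end{equation}
It therefore suffices to show that $F_m\to-V$. Three classical facts on $m\times m$ matrices are used.
\begin{itemize}
\item A zero-one matrix with row sums $d_i\geqslant1$ has permanent at most $\prod_i(d_i!)^{1/d_i}$ \cite{Bregman}.
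\item A doubly stochastic matrix has permanent at least $m!/m^m$ \cite{Egorychev,Falikman}.
\item A matrix with positive entries can be written as $(\xi_iS_{ij}\zeta_j)$, with $S$ doubly stochastic and $\xi_i,\zeta_j>0$ \cite{Sinkhorn}.
\end{itemize}

\subsubsection{Upper Bound}
Fix $k>0$ and $K=e^k$, and let $b_k$ be $b$ clipped to $[-k,k]$. The matrix $M'_{ij}=e^{b_k(\vT_j)}M_{ij}$ has entries in $(0,K]$. Let $r_i$ be its row sums, and let $d_i=\lceil r_i/K\rceil\in\{1,\dots,m\}$. Row $i$ is dominated entrywise by a point of $[0,K]^m$ with sum $Kd_i$. Every such point is a convex combination of vectors with $d_i$ entries equal to $K$ and the others equal to zero. The permanent is nondecreasing and linear in each row, so the first fact gives $\per M'\leqslant\prod_iK(d_i!)^{1/d_i}$.

Let $\epsilon_m=\frac1m\max_{1\leqslant j\leqslant m}\big(e\,(j!)^{1/j}-j\big)$, which tends to zero by Stirling's formula. Since $m!\geqslant(m/e)^m$,
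\begin{equation}\label{EqUpper}
\frac{\per M'}{m!}\leqslant\prod_{i=1}^m\Big(\frac{r_i}{m}+\frac Km+K\epsilon_m\Big).
\end{equation}
The marginal constraint on $g$ reads $\int e^{b-\beta\ER(\vz,\cdot)}\dd P_\vT=e^{-a(\vz)}$ for almost every $\vz$. Also, $e^{b_k}\leqslant e^b+e^{-k}$, and $\vT_j$ is independent of $\vZ_i$ for $j\neq i$. Hence $\E[r_i/m\mid\vZ_i]\leqslant e^{-a(\vZ_i)}+e^{-k}+K/m$. Taking logarithms in \eqref{EqUpper} and using the conditional Jensen inequality gives
\begin{equation}
F_m+\int b_k\,\dd P_\vT\leqslant\int\log\Big(e^{-a}+e^{-k}+\frac{2K}m+K\epsilon_m\Big)\dd P_\vZ.
\end{equation}
Let $m\to\infty$ and then $k\to\infty$. Since $a$ and $b$ are integrable, dominated convergence gives $\limsup_mF_m\leqslant-V$.

\subsubsection{Lower Bound}
Let $N$ be any matrix with positive entries such that $N/m$ is doubly stochastic. Write $M_{ij}=\xi_iS_{ij}\zeta_j$ as in the third fact. Jensen's inequality gives $\sum_{i,j}N_{ij}\log(mS_{ij}/N_{ij})\leqslant0$. Together with the second fact, this yields
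\begin{equation}\label{EqLower}
\frac1m\log\frac{\per M}{m!}\geqslant\frac1m\sum_i\log\frac{\xi_i\zeta_i}{m}\geqslant-\frac1{m^2}\sum_{i,j}N_{ij}\big(\beta\ER(\vZ_i,\vT_j)+\log N_{ij}\big).
\end{equation}

The matrix $N$ is built from a truncation of $g$. Fix $\eta\in(0,1)$ and $K>0$, and let $f=(1-\eta)\min\{g,K\}$. Define
\begin{equation}
s(\vz)=1-\int f(\vz,\cdot)\,\dd P_\vT,\qquad t(\vt)=1-\int f(\cdot,\vt)\,\dd P_\vZ,\qquad v=1-\int f\,\dd\Pi.
\end{equation}
All three lie in $[\eta,1]$ almost everywhere. Let $\hat f(\vz,\vt)=f(\vz,\vt)+s(\vz)t(\vt)/v$. For the empirical counterparts, let $f_{ij}=f(\vZ_i,\vT_j)$ if $i\neq j$, let $f_{ii}=0$, and set
\begin{equation}
s_i=1-\frac1m\sum_jf_{ij},\qquad t_j=1-\frac1m\sum_if_{ij},\qquad v_m=\frac1m\sum_is_i=\frac1m\sum_jt_j.
\end{equation}
Apply Hoeffding's inequality to $s_i$ given $\vZ_i$, and to $t_j$ given $\vT_j$. With probability at least $1-2m\exp(-m\eta^2/(2K^2))$, all $s_i$ and $t_j$ are at least $\eta/2$. On this event, let $N_{ij}=f_{ij}+s_it_j/v_m$. Otherwise, let $N_{ij}=1$. In both cases, $N/m$ is doubly stochastic and $0<N_{ij}\leqslant K+2/\eta$.

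By the law of large numbers, $s_1\to s(\vZ_1)$ and $t_2\to t(\vT_2)$ in mean. By exchangeability of the runs, $v_m\to v$ in mean as well. Thus $N_{12}\to\hat f(\vZ_1,\vT_2)$ in probability. Now take expectations in \eqref{EqLower}. The diagonal terms contribute $O(1/m)$, because $\Rtr<\infty$. The off-diagonal terms all have the same expectation. Since $\Rpop<\infty$, dominated convergence gives
\begin{equation}
\liminf_mF_m\geqslant-\Phi(\hat f),\qquad\text{where}\quad\Phi(h)=\int h\,(\beta\ER+\log h)\,\dd\Pi.
\end{equation}
As $K\to\infty$, $\hat f\to(1-\eta)g+\eta$ almost everywhere, with $\hat f\leqslant g+1/\eta$. The functions $\ER$, $g\ER$, and $g\log g$ are $\Pi$-integrable, so $\Phi(\hat f)\to\Phi((1-\eta)g+\eta)$. By convexity, this limit is at most
\begin{equation}
(1-\eta)\Phi(g)+\eta\Phi(1)=(1-\eta)V+\eta\beta\Rpop.
\end{equation}
Letting $\eta\to0$ gives $\liminf_mF_m\geqslant-V$.

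\section{Proof of Lemma~\ref{LemShape}}\label{AppShape}

For finite $m$,
\begin{equation}\label{EqCGF}
(m-1)\varphi_m(\beta)=\E\log\sum_\sigma U(\sigma)\,e^{\beta(\bar C_W-C_W(\sigma))}.
\end{equation}
The expression under the expectation is convex in $\beta$. It vanishes at $\beta=0$, and so does its derivative. For $\beta>0$, that derivative is $\mathsf G(W,U,q^\lambda_W)$, which is bounded by an integrable variable uniformly in $\beta$. Differentiation under the expectation gives $\varphi_m(\beta)=o(\beta)$ and, by \eqref{EqGap} with $q=q^\lambda_w$, the identity \eqref{EqDerivative}. If $C_W$ is almost surely constant in $\sigma$, then $\varphi_m=0$. Otherwise, $\varphi_m$ is strictly convex. This settles the case of finite $m$.

Now write $\varphi=\varphi_\infty$. By \eqref{EqCoupling},
\begin{equation}\label{EqVar}
\varphi(\beta)=\max_\pi\big\{\beta\,\GE(\pi)-I(\pi)\big\},
\end{equation}
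where the maximum is over the couplings with finite training risk and is attained at $B^\lambda$. Thus $\varphi$ is convex. Let $\beta'>0$ and $f(\vz,\vt)=a'(\vz)+b'(\vt)-\beta'\ER(\vz,\vt)$, with $a'$ and $b'$ integrable. Every such coupling satisfies $\beta'\,\GE(\pi)=\int f\,\dd(\pi-\Pi)$. The Donsker--Varadhan inequality therefore gives
\begin{equation}
\varphi(\beta')\leqslant\log\int e^f\dd\Pi-\int f\,\dd\Pi.
\end{equation}
The choice $f=-\beta\ER$ shows that $\varphi(\beta)=o(\beta)$. For $t\in(0,1)$, the choices $f=\log g-t\ER$ and $f=(1-t)\log g$ give, respectively,
\begin{align}
\varphi(\beta+t)&\leqslant\varphi(\beta)+t\Rpop+\log\int e^{-t\ER}\dd B^\lambda=\varphi(\beta)+t\,\GE(B^\lambda)+o(t),\\
\varphi(\beta-t\beta)&\leqslant(1-t)\varphi(\beta)+\log\int g^{1-t}\dd\Pi=\varphi(\beta)-t\big(I(B^\lambda)+L(B^\lambda)\big)+o(t).
\end{align}
The expansions as $t\to0$ hold by dominated convergence, since $g\ER$ and $g\log g$ are $\Pi$-integrable. By \eqref{EqGibbs}, the right derivative of $\varphi$ at $\beta$ is at most $\GE(B^\lambda)$, and the left derivative is at least $\GE(B^\lambda)$. By convexity, $\varphi'(\beta)=\GE(B^\lambda)$, which is \eqref{EqDerivative}.

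Finally, suppose that $\GE(B^\lambda)=\GE(B^{\lambda'})>0$. By \eqref{EqCoupling} and \eqref{EqGibbs}, $\KL{B^\lambda}{B^{\lambda'}}+\KL{B^{\lambda'}}{B^\lambda}=0$. Hence $B^\lambda=B^{\lambda'}$, and \eqref{EqGibbs} forces $\lambda=\lambda'$.

\section{Proof of Lemma~\ref{LemSlope}}\label{AppSlope}

\subsection{Optimality of the True Matching}

Suppose that \eqref{EqERM} holds. Apply it to the pairs of runs $(i,\sigma(i))$ with $\sigma(i)\neq i$, and sum over $i$. The terms in $r$ cancel, so the true matching has minimal cost and $\delta_m=0$. Note also that $\delta_{m+1}=0$ implies $\delta_m=0$. It therefore remains to show that $P$ is a regularized minimizer if $\delta_m=0$ for all $m$. The argument combines Rockafellar's construction of a potential \cite{Rockafellar} with exchangeability.

Take independent runs indexed by $0,1,2,\dots$, and let $e_i(\vt)=\ER(\vZ_i,\vt)-\ER(\vZ_i,\vT_i)$. Almost surely, all finite sequences of distinct indices satisfy
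\begin{equation}\label{EqCycle}
e_{i_0}(\vT_{i_1})+e_{i_1}(\vT_{i_2})+\dots+e_{i_k}(\vT_{i_0})\geqslant0.
\end{equation}
For a set $\mathcal J$ of positive integers, define
\begin{equation}
r_{\mathcal J}(\vt)=-\inf\big\{e_0(\vT_{i_1})+e_{i_1}(\vT_{i_2})+\dots+e_{i_k}(\vt)\big\}.
\end{equation}
The infimum is over $k\geqslant0$ and distinct $i_1,\dots,i_k\in\mathcal J$, and the sum is $e_0(\vt)$ for $k=0$. The infimum is countable, so $r_{\mathcal J}$ is jointly measurable in $\vt$ and the runs. For $j\notin\mathcal J\cup\{0\}$, \eqref{EqCycle} gives $-e_0(\vT_j)\leqslant r_{\mathcal J}(\vT_j)\leqslant e_j(\vT_0)$, so this value is almost surely finite.

Let $\mathcal J=\{3,4,\dots\}$ and $\mathcal J'=\mathcal J\cup\{1\}$. Appending the index $1$ to a sequence in $\mathcal J$ shows that
\begin{equation}\label{EqAppend}
r_{\mathcal J'}(\vT_2)\geqslant r_{\mathcal J}(\vT_1)-e_1(\vT_2).
\end{equation}
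Moreover, $r_{\mathcal J'}(\vT_2)\geqslant r_{\mathcal J}(\vT_2)$. These two variables have the same law, because the runs are independent and identically distributed and both index sets are countably infinite. They are therefore almost surely equal. Hence \eqref{EqAppend} becomes \eqref{EqERM} with $r=r_{\mathcal J}$.

The function $r_{\mathcal J}$ does not depend on the runs $1$ and $2$. By Fubini's theorem, the other runs can be fixed so that $r_{\mathcal J}$ is finite $P_\vT$-almost everywhere and \eqref{EqERM} still holds almost surely. Setting it to zero where it is infinite gives the required function $r$.

\subsection{The Limiting Slopes}

Divide \eqref{EqCGF} by $\beta$ and let $\beta\to\infty$. This gives $(m-1)\gamma_m=\E[\bar C_W-\min_\sigma C_W(\sigma)]$. By Lemma~\ref{LemStepOne}, $\gamma_m=\GE(P)+\delta_m/(m-1)$.

Suppose that $I(P)<\infty$. By \eqref{EqMain}, \eqref{EqMainLimit}, and Theorem~\ref{ThMain}$(a)$,
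\begin{equation}
I(P)+\varphi_\infty(\beta)-\beta\,\GE(P)\geqslant\frac{m-1}{m}\big(\varphi_m(\beta)-\beta\,\GE(P)\big).
\end{equation}
Dividing by $\beta$ and letting $\beta\to\infty$ gives $\gamma_\infty\geqslant\GE(P)+\delta_m/m$.

Suppose instead that $\ell$ is bounded and continuous in $\vt$. Let $\sigma^\star$ be the lexicographically first minimizer of $\sum_i\ER(\vZ_i,\vT_{\sigma(i)})$, and let $J$ be an independent uniform index in $\{1,\dots,m\}$. Given the runs, $\sigma^\star(J)$ is uniform. Hence the law $\pi$ of $(\vZ_J,\vT_{\sigma^\star(J)})$ is a coupling of $P_\vZ$ and $P_\vT$, and $\GE(\pi)=\GE(P)+\delta_m/m$.

Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ and one remaining cell. Given a pair with law $\pi$, redraw the model from $P_\vT$ conditioned on the cell that contains it. The resulting law $\pi_k$ is again a coupling, and $I(\pi_k)$ is at most the logarithm of the number of cells. By \eqref{EqVar}, $\gamma_\infty\geqslant\GE(\pi_k)$. As $k\to\infty$, the redrawn model converges almost surely to the original one. Bounded convergence gives $\GE(\pi_k)\to\GE(\pi)$, and thus $\gamma_\infty\geqslant\GE(P)+\delta_m/m$.

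\end{document}
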